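# Noise Meets Risk: A Sharp Threshold for Risk-Sensitive Offline Reinforcement Learning with Random Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for offline reinforcement learning (RL) under the entropic risk measure in linear Markov decision processes (MDPs) assume deterministic rewards. A risk-neutral learner can drop this assumption for free. We show that for a risk-sensitive learner, dropping it changes the rate of learning. We keep the transitions linear and allow random rewards that are correlated with the next state. Let $\rho$ bound the coefficient of variation of the exponentiated reward, and let $C$ bound the one-step importance ratios of the candidate policies. With the other parameters fixed, we determine the minimax suboptimality for every sample size and every horizon $H$, up to factors polynomial in $H$. Among sample complexity bounds polynomial in $H$, the optimal dependence on the accuracy is $\varepsilon^{-2}$ when $C\rho^2\le1$ and $\varepsilon^{-\log C/\log(1/\rho)}$ when $C^{-1/2}<\rho<1$. No such bound exists when $\rho\ge1$. The threshold $C\rho^2=1$ is also exact for each individual noise law, including the Gaussian. The upper bounds come from a pessimistic algorithm whose importance weights are damped by the centered reward noise. The lower bounds hold with two features, even if the transition kernel and every reward distribution are known.

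## 1 Introduction

The entropic risk measure $\frac1\beta\log\mathbb E[e^{\beta R}]$ describes a risk-averse agent when $\beta<0$ and a risk-seeking agent when $\beta>0$. Zhang et al. (2024) showed how to optimize it from $K$ logged trajectories in a linear MDP. Under feature coverage, their pessimistic algorithms have suboptimality of order $K^{-1/2}$, as in the risk-neutral theory. The risk attitude enters only through the factor $(e^{|\beta|H}-1)/|\beta|$.

Their rewards are deterministic given the state and action. Portfolio management, one of their motivating applications, does not fit this assumption: the reward is a position times a price change, and the same price change moves the next state. In risk-neutral RL this dependence is irrelevant, because $\mathbb E[R+V(s')]$ involves only the marginal laws of $R$ and $s'$. In contrast, $\mathbb E[e^{\beta R}e^{\beta V(s')}]$ involves their joint law, which the linear MDP assumption does not constrain. This raises the following question:

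> *How much reward noise can risk-sensitive offline RL tolerate before linear transitions stop giving the rate $K^{-1/2}$?*

One might expect any noise to be fatal, since the exponential Bellman operator is no longer of low rank. We find a threshold instead. For example, suppose that $A$ actions are logged uniformly and the reward noise is $\mathcal N(0,\sigma^2)$. Then the rate $K^{-1/2}$, with a constant polynomial in $H$, is attainable if $\beta^2\sigma^2\le\log(1+1/A)$. Beyond this value it is unattainable for general logging policies with propensities at least $1/A$.

**Contributions.** We give a pessimistic algorithm for linear transitions with arbitrary dependence between reward and next state, with a guarantee that needs no feature coverage (Theorem 5.1). We construct instances that hide the optimal action in a long parity of reward noises (Theorem 5.2). Together these give our main result, the minimax rate and its three regimes (Theorem 5.3). For each fixed noise law with $\rho<\infty$, we show that the sample complexity is polynomial, locate the threshold exactly, and determine the exponent up to an additive term independent of $C$ (Theorem 5.4). For rewards in $[0,1]$, we show that a guarantee of the form proved by Zhang et al. survives up to $|\beta|\approx2/\sqrt C$, and that the constant 2 is sharp as $C\to\infty$ (Corollary 5.5). Our algorithm uses two inputs that theirs does not: a policy class and the logging propensities. We show that learning is impossible if either is withheld (Proposition 5.6).

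### 1.1 Related Work

The closest works are Zhang et al. (2024), which builds on the exponential Bellman equation of Fei et al. (2021), and its extension to optimized certainty equivalents by Wang et al. (2026). Both assume deterministic rewards. Bahrami et al. (2026) and Essakine and Vernade (2026) give upper and lower bounds for entropic risk in tabular MDPs, where each state can be learned separately. Wan et al. (2026) allow random rewards in contextual bandits. They also use a policy class and known propensities, and they find that risk does not change the rate. Our results show that it does over long horizons. Ma and Yu (2019) observed, in planning, that averaging a transition-dependent reward changes the risk of a policy. The risk-neutral analysis of Jin et al. (2021) covers random rewards.

Return distributions can be evaluated without a model by importance sampling (Chandak et al., 2021; Huang et al., 2022), at a worst-case cost exponential in $H$. The nearest precedent for our rates is Hu and Wager (2023). For risk-neutral evaluation in mixing, partially observed MDPs, they obtain a minimax exponent governed by overlap and mixing time.

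We borrow several tools. Our recursion is related to doubly robust and trace estimators (Jiang and Li, 2016; Munos et al., 2016). Pessimism over a confidence set follows Zanette et al. (2021) and Xie et al. (2021), and truncation after whitening follows Shao et al. (2018). Hiding random labels in a large state space is a standard device for lower bounds (Sekhari et al., 2021; Foster et al., 2022; Jia et al., 2024). The need for propensities is an instance of the phenomenon of Robins and Ritov (1997).

## 2 Preliminaries

**Linear MDP with Random Rewards.** We consider an episodic MDP with state space $\mathcal S$, finite action space $\mathcal A$, horizon $H\ge2$ and fixed initial state $s_1$. At step $h$, the pair $(R_h,s_{h+1})$ is drawn from an unknown joint law that depends only on $(h,s_h,a_h)$. Its state marginal is linear in a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$:
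$$\mathbb P_h(\cdot|s,a)=\phi(s,a)^\top\mu_h(\cdot),\qquad\|\phi\|\le1,\qquad\Big\|\int f\,d\mu_h\Big\|\le\sqrt d\,\|f\|_\infty .$$
Fix $\beta\neq0$. We assume that the one-step certainty equivalent satisfies
$$r_h(s,a):=\tfrac1\beta\log\mathbb E[e^{\beta R_h}\mid s,a]\in[0,\bar r],$$
and we write $B=\bar rH>0$. Our upper bounds do not need $r_h$ to be linear. In Zhang et al. (2024), $R_h=r_h(s_h,a_h)$ and $\bar r=1$.

**Noise Level.** Let $L_h=e^{\beta(R_h-r_h(s_h,a_h))}$, which has conditional mean one. The MDP has *noise level at most $\rho$* if $\mathrm{Var}(L_h\mid s,a)\le\rho^2$ for all $h,s,a$.

The noise is *additive with law $\nu$* if $\xi_h=R_h-r_h(s_h,a_h)$ has law $\nu$ given every $(s_h,a_h)$. It may still be dependent on $s_{h+1}$. In this case we write $L=e^{\beta\xi}$ with $\xi\sim\nu$. The normalization $\mathbb EL=1$ can be arranged by shifting all rewards by a constant, which does not affect comparisons between policies. Symmetric noise $\pm\sigma$ has $\rho=\tanh(|\beta|\sigma)$, and Gaussian noise has $\rho^2=e^{\beta^2\sigma^2}-1$.

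**Risk-Sensitive Offline RL.** A Markov policy $\pi$ has value $V^\pi=\frac1\beta\log\mathbb E_\pi[e^{\beta\sum_hR_h}]\in[0,B]$. We let $\pi^*$ be an optimal policy and set $\mathrm{SubOpt}(\pi)=V^{\pi^*}-V^\pi$.

**Assumption 2.1 (Offline Dataset).** The learner has $K$ independent trajectories $\{(s_h^\tau,a_h^\tau,R_h^\tau)\}_{h,\tau}$ from a known Markov behavior policy $\pi^{\rm b}$. It is also given a finite class $\Pi$ of Markov policies, each satisfying $\pi_h(a|s)\le C\pi_h^{\rm b}(a|s)$ for all $h,s,a$.

Policies that violate the ratio bound can be discarded, so the bound matters only for the policy we compete with.

**Assumption 2.2 (Data Coverage).** For every $h$, $\mathbb E_{\pi^{\rm b}}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\kappa I$ with $\kappa>0$.

## 3 Suboptimality Analysis with Random Rewards

Define
$$X_h=\frac{e^{\beta R_h}}{\max\{1,e^{\beta\bar r}\}},\qquad m_h(s,a)=\mathbb E[X_h|s,a],\qquad(\mathbb T_hf)(s,a)=\mathbb E[X_hf(s_{h+1})|s,a].$$
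Then $X_h=m_hL_h$ and $m_h\in[e^{-|\beta|\bar r},1]$. Following the shifting technique of Zhang et al. (2024), we work with
$$Y_h^\pi(s)=1-\mathbb E_\pi[X_h\cdots X_H\mid s_h=s]\in[0,D],\qquad D=1-e^{-|\beta|B}.$$
Up to a constant, $V^\pi$ equals $\frac1\beta\log(1-Y_1^\pi(s_1))$. Writing $\langle f\rangle_h(s)=\sum_a\pi_h(a|s)f(s,a)$, the exponential Bellman equation becomes
$$Y_h^\pi=\langle1-m_h+\mathbb T_hY^\pi_{h+1}\rangle_h,\qquad Y_{H+1}^\pi=0.\tag{1}$$

**Centered Traces.** With deterministic rewards, $\mathbb T_h=m_h\mathbb P_h$ has rank at most $d$. In general we choose a known *baseline* $c_h:\mathcal S\times\mathcal A\to[0,2]$ and split
$$\mathbb T_h=c_h\mathbb P_h+(\mathbb T_h-c_h\mathbb P_h).$$
We handle the first part by regression and the second by importance sampling, through the *centered trace*
$$\ell_h=\frac{\pi_h(a_h|s_h)}{\pi^{\rm b}_h(a_h|s_h)}\big(X_h-c_h(s_h,a_h)\big).$$
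Let $\mathcal W$ be the set of $w=(w_0,\dots,w_H)$ with $w_h\in\mathbb R^d$, $\|w_h\|\le D\sqrt d$ and $w_H=0$. For $\pi\in\Pi$ and $w\in\mathcal W$, define along a trajectory $G_{H+1}(w)=0$ and
$$G_h(w)=\langle1-c_h+c_h\phi^\top w_h\rangle_h(s_h)+\ell_h\big(G_{h+1}(w)-1\big).\tag{2}$$
We add a dummy step 0 whose feature is a fixed unit vector $\phi_0$, with $\mu_0=\phi_0\delta_{s_1}$. Set
$$\mathbb B_hw=\int\mathbb E_{\pi^{\rm b}}[G_{h+1}(w)\mid s_{h+1}=s]\,\mu_h(ds),$$
so that $\mathbb E_{\pi^{\rm b}}[G_{h+1}(w)\mid s_h,a_h]=\phi(s_h,a_h)^\top\mathbb B_hw$. Finally, let $\Phi_0^\pi=\phi_0$ and
$$\Phi_h^\pi=\mathbb E_\pi[X_1\cdots X_{h-1}\,c_h(s_h,a_h)\,\phi(s_h,a_h)],\qquad h\ge1 .$$
Since $m_h\le1$, we have $\|\Phi_h^\pi\|\le2$.

**Lemma 3.1.** *Let $w_h^\pi=\int Y_{h+1}^\pi\,d\mu_h$. Then $w^\pi\in\mathcal W$ and $\mathbb B_hw^\pi=w_h^\pi$ for all $h$. Moreover, every $w\in\mathcal W$ satisfies*
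$$\phi_0^\top w_0-Y_1^\pi(s_1)=\sum_{h=0}^{H-1}(\Phi_h^\pi)^\top(w_h-\mathbb B_hw).$$

The value of $\pi$ is thus determined by $dH$ linear equations, although its value functions need not lie in any known small class.

## 4 Algorithm

The algorithm takes an exponent $q\in[2,\infty)$, with conjugate $p=q/(q-1)$, and a number $\alpha\ge0$ such that
$$C^{1/q}\;\mathbb E\big[|X_h-c_h(s,a)|^p\,\big|\,s,a\big]^{1/p}\le\alpha\qquad\text{for all }h,s,a.\tag{3}$$
Define vectors in $\mathbb R^{1+d}$ by
$$y_j=\Big(\langle1-c_j\rangle_j(s_j)-\ell_j,\ \ D\sqrt d\,\langle c_j\phi\rangle_j(s_j)\Big),\qquad\bar w_j=\Big(1,\ \frac{w_j}{D\sqrt d}\Big).$$
Unrolling (2) gives
$$G_{h+1}(w)=\sum_{j=h+1}^H\ell_{h+1}\cdots\ell_{j-1}\,y_j^\top\bar w_j.\tag{4}$$
For a confidence level $\delta\in(0,1)$, and with $0^0=1$, set
$$\zeta=\log\frac{2H^2|\Pi|}\delta,\qquad M=3(D\sqrt d+\alpha),\qquad S_\alpha=\sum_{k=0}^{H-1}\alpha^k,$$
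$$U_{h,j}=\alpha^{j-h-1}M\sqrt d\,K^{\frac12-\frac1q},\qquad\gamma=8MS_\alpha\sqrt d\,K^{\frac12-\frac1q}\zeta^{\frac1q}.$$
A superscript $\tau$ denotes evaluation on trajectory $\tau$.

**Algorithm 1 (Pessimism with Centered Traces).**

1. For $0\le h<H$, set $\Lambda_h=I+\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top$.
2. For each $\pi\in\Pi$:
   - For $0\le h<j\le H$, form $A_{h,j}^\tau=\ell_{h+1}^\tau\cdots\ell_{j-1}^\tau\,\Lambda_h^{-1/2}\phi_h^\tau(y_j^\tau)^\top$.
   - Truncate and sum: $\widehat A_{h,j}=\sum_\tau A_{h,j}^\tau\,\mathbf 1\{\|A_{h,j}^\tau\|_F\le U_{h,j}\zeta^{-1/p}\}$.
   - Set $\widehat{\mathbb B}_hw=\Lambda_h^{-1/2}\sum_{j>h}\widehat A_{h,j}\bar w_j$.
   - Set $\mathcal W^\pi=\{w\in\mathcal W:\|w_h-\widehat{\mathbb B}_hw\|_{\Lambda_h}\le\gamma\text{ for }0\le h<H\}$.
   - Set $J(\pi)=\min_{w\in\mathcal W^\pi}\mathrm{sign}(\beta)(1-\phi_0^\top w_0)$, or $J(\pi)=-\infty$ if $\mathcal W^\pi$ is empty.
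3. Output $\widehat\pi\in\arg\max_{\pi\in\Pi}J(\pi)$.

The algorithm enumerates $\Pi$ and solves one second-order cone program in $dH$ variables per policy.

## 5 Main Results

**Suboptimality Bound for Algorithm 1.**

**Theorem 5.1.** *Under Assumption 2.1 and condition (3), with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*
$$V^\pi-V^{\widehat\pi}\le48\,S_\alpha\,\frac{d(e^{|\beta|B}-1)+\alpha\sqrt d\,e^{|\beta|B}}{|\beta|}\,K^{\frac12-\frac1q}\zeta^{\frac1q}\sum_{h=0}^{H-1}\|\Phi_h^\pi\|_{\Lambda_h^{-1}} .$$

If $\alpha\le1$, then $S_\alpha\le H$, and under Assumption 2.2 the bound decays as $K^{-1/q}$.

**Lower Bound.** Let $\Delta=\tanh(|\beta|\bar r/2)/(2|\beta|)$.

**Theorem 5.2.** *Let $\nu$ be a noise law. Let $\psi:\mathbb R\to[-1,1]$ satisfy $\mathbb E\psi(\xi)=0$ and $t:=\mathbb E[L\psi(\xi)]>0$, and put $v=\mathbb E\psi(\xi)^2$. Let $C\ge2$, $K\ge1$ and $1\le k\le H-1$. There is a finite family of instances with additive noise $\nu$ such that:*

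- *$d=|\mathcal A|=|\Pi|=2$, each $r_h$ is linear, $\pi^*\in\Pi$, and Assumptions 2.1 and 2.2 hold with $\kappa=1/C$;*
- *all members share the same $\phi$, $\mathbb P$, $r$, $\pi^{\rm b}$ and $\Pi$;*
- *for every algorithm there is a member on which, with probability at least $1/3$,*
$$\mathrm{SubOpt}(\widehat\pi)\ge\Delta\,t^k\min\Big\{1,\ \frac14\sqrt{\frac{C^{k-1}}{v^kK}}\Big\}.$$

**Minimax Rate.** Fix $\beta\ne0$, $B>0$, $\rho>0$, $C\ge2$, $d\ge2$, $n\ge2$ and $\kappa\in(0,1/C]$. Holding $B$ fixed keeps the risk-sensitivity factor constant and so isolates the effect of the noise.

Consider all instances with $\bar r=B/H$, dimension at most $d$, noise level at most $\rho$, $|\Pi|\le n$ and $\pi^*\in\Pi$ that satisfy Assumptions 2.1 and 2.2. Let $\mathfrak R(K,H)$ be the infimum of those $\varepsilon$ for which some algorithm achieves $\mathrm{SubOpt}\le\varepsilon$ with probability at least $3/4$ on each of them. The symbol $\lesssim$ hides constants that depend on the fixed parameters but not on $K$ or $H$.

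**Theorem 5.3.** *Define*
$$q^*=\begin{cases}2,&\rho\le C^{-1/2},\\ \log C/\log(1/\rho),&C^{-1/2}<\rho<1,\\ \infty,&\rho\ge1,\end{cases}\qquad\Psi=\min\Big\{K^{-1/q^*},\ \frac{\max\{1,C\rho^2\}^{H/2}}{\sqrt K}\Big\}.$$
*For all $K\ge1$ and $H\ge2$,*
$$H^{-1}\,\Psi\ \lesssim\ \mathfrak R(K,H)\ \lesssim\ H^2\sqrt{\log H}\ \Psi .$$

In the middle regime, the slow rate persists until $K\approx C^H$. This is the sample size at which entire trajectories of the target policy begin to appear in the log.

**Individual Noise Laws.** Let $\mathfrak R_\nu$ be the same minimax risk, restricted to additive noise with law $\nu$. Let $q_\nu$ be the infimum of those $q>0$ for which there is a constant $c_0$ with $\mathfrak R_\nu(K,H)\le c_0H^{c_0}K^{-1/q}$ for all $K$ and $H$. Thus $q_\nu$ is the optimal exponent of $1/\varepsilon$ among sample complexity bounds polynomial in $H$.

**Theorem 5.4.** *Suppose that $\rho^2=\mathrm{Var}(L)\in(0,\infty)$, and let $\rho_1=\min_c\mathbb E|L-c|$. Then $q_\nu=2$ if and only if $C\rho^2\le1$. Moreover, $0<\rho_1<1$ and*
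$$\frac{\log C}{\log(1/\rho_1)}\ \le\ q_\nu\ \le\ 2+\frac{\log C+\log(1+\rho^2)}{\log(1/\rho_1)} .$$
*For symmetric noise $\pm\sigma$, we have exactly $q_\nu=\max\{2,\ \log C/\log\coth(|\beta|\sigma)\}$.*

For Gaussian noise, the threshold is $\beta^2\sigma^2=\log(1+1/C)$ and $\rho_1=\Pr(|\mathcal N(0,1)|\le|\beta|\sigma)$. The exponent is therefore always finite, but it grows as $e^{(1/2+o(1))\beta^2\sigma^2}$ when $|\beta|\sigma\to\infty$.

**Bounded Rewards.** We next return to the usual normalization, in which $B=H$.

**Corollary 5.5.** *Let the rewards be arbitrary random variables in $[0,1]$, and let Assumption 2.1 hold.*

*(a) If $\alpha:=\sqrt C(1-e^{-|\beta|})/2\le1$, then with probability at least $1-\delta$, Algorithm 1 achieves for every $\pi\in\Pi$*
$$V^\pi-V^{\widehat\pi}\le48\min\Big\{H,\frac1{1-\alpha}\Big\}(d+\sqrt{dC})\sqrt\zeta\ \frac{e^{|\beta|H}-1}{|\beta|}\sum_{h=0}^{H-1}\|\Phi_h^\pi\|_{\Lambda_h^{-1}}.$$

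*(b) If $C\ge2$ and $\sqrt C\tanh(|\beta|/2)>e^{|\beta|}$, then no algorithm guarantees $\mathrm{SubOpt}\le\mathrm{poly}(H,\log K)\,e^{|\beta|H}/\sqrt K$ with probability $3/4$. This holds even for $d=|\Pi|=2$, $\kappa=1/C$ and $\pi^*\in\Pi$.*

For $|\beta|=x/\sqrt C$, part (a) applies whenever $x\le2$, and part (b) applies for every fixed $x>2$ once $C$ is large.

**Necessity of the Inputs.**

**Proposition 5.6.** *Let $\nu$ and $t$ be as in Theorem 5.2, and consider instances with additive noise $\nu$, $H=3$, $d=|\mathcal A|=2$ and $\kappa=1/2$. In each of the following cases, for every $K$ and every algorithm, some instance has $\mathrm{SubOpt}(\widehat\pi)\ge\Delta t/4$ with probability at least $1/3$:*

*(a) $\pi^{\rm b}$ is uniform and known, but no policy class is given;*

*(b) a class of two policies containing $\pi^*$ is given, with $C=4$, but $\pi^{\rm b}$ is unknown.*

**Comparison with Existing Results.** For known deterministic rewards, take $c_h=m_h$, $q=2$ and $\alpha=0$. The traces vanish, and $\|\Phi_h^\pi\|_{\Lambda_h^{-1}}\le\mathbb E_\pi\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}}$. Theorem 5.1 then has the form of Theorem 5.1 of Zhang et al. (2024), with an additional dependence on $\log|\Pi|$. Theorem 5.3 shows that this form cannot extend to random rewards above the threshold.

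Trajectory importance sampling has a worst-case second moment of order $(C(1+\rho^2))^H$. Centering replaces the base $C(1+\rho^2)$ by $C\rho^2$, and truncation removes the exponential dependence for all $\rho<1$.

Hu and Wager (2023) obtain the sample exponent $2+\log C/\log(1/\lambda)$, where $\lambda$ is a mixing coefficient. Here no mixing is assumed, and the two terms combine through a maximum instead of a sum, which is what produces a threshold.

## 6 Theoretical Analysis

This section explains the two main arguments. The appendix contains complete proofs of all results.

### 6.1 Proof Sketch of Theorem 5.1

Each trace contains an importance ratio, which costs $C^{1/q}$ in $L^p$, and a centered noise term, which gains $\|X_h-c_h\|_p$. A product of $k$ traces therefore has $L^p$ norm at most $\alpha^k$. When $\alpha\le1$, the regression targets (4) have $L^p$ norm $O(HM)$, even if their variance is exponential in $H$. Truncated means then converge at the rate $K^{-1/q}$. The targets are affine in $w$, so the estimate holds uniformly over $\mathcal W$ without a covering argument. Lemma 3.1 turns it into a bound on values. The exponent $q^*$ is the smallest $q\ge2$ with $C^{1/q}\rho\le1$.

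### 6.2 Proof Sketch of Theorem 5.2

States are drawn uniformly from a huge set, and each carries a hidden sign. Under one of the two actions, $\psi(\xi_h)$ is correlated with the product of the current and next signs. This leaves both marginals unchanged. Along $k$ such steps the hidden signs cancel, leaving a correlation between $\prod_h\psi(\xi_h)$ and a final reward. The entropic objective feels this correlation with strength $t^k$. The data reveal it only when the behavior policy takes the right action $k-1$ times in a row, which has probability $C^{1-k}$.

## 7 Conclusion

Reward noise changes the statistical rate of risk-sensitive offline RL in linear MDPs, with a transition at $C\rho^2=1$. Our bounds match in $K$ and in the exponential dependence on $H$ caused by the noise. They do not match in the polynomial factors of $H$ or in the dependence on $d$, $\kappa$ and $|\beta|B$. The exact exponent for Gaussian noise above the threshold remains open, as does an algorithm that avoids enumerating $\Pi$.

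# Appendix

## A Proof of Lemma 3.1

Since $0\le Y^\pi_{h+1}\le D$ and $Y^\pi_{H+1}=0$, we have $w^\pi\in\mathcal W$.

Fix $w\in\mathcal W$ and let $\widehat Y_h(s)=\mathbb E_{\pi^{\rm b}}[G_h(w)\mid s_h=s]$. These functions are bounded, by backward induction and $\mathbb E[|\ell_h|\mid s_h]\le3$. By the Markov property, the conditional mean of $G_{h+1}(w)$ given the history through $(R_h,s_{h+1})$ is $\widehat Y_{h+1}(s_{h+1})$. Taking expectations in (2) gives
$$\begin{aligned}\widehat Y_h&=\big\langle1-c_h+c_h\phi^\top w_h+(\mathbb T_h-c_h\mathbb P_h)(\widehat Y_{h+1}-1)\big\rangle_h\\&=\big\langle1-m_h+\mathbb T_h\widehat Y_{h+1}+c_h\phi^\top(w_h-\mathbb B_hw)\big\rangle_h .\end{aligned}$$
The second line uses $\mathbb T_h1=m_h$ and $\mathbb P_h\widehat Y_{h+1}=\phi^\top\mathbb B_hw$. Subtracting (1),
$$\widehat Y_h-Y_h^\pi=\big\langle\mathbb T_h(\widehat Y_{h+1}-Y_{h+1}^\pi)+c_h\phi^\top(w_h-\mathbb B_hw)\big\rangle_h.\tag{5}$$

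Suppose $w=w^\pi$. If $\widehat Y_{h+1}=Y^\pi_{h+1}$, then $\mathbb B_hw^\pi=w_h^\pi$, and (5) gives $\widehat Y_h=Y_h^\pi$. Backward induction proves the first claim.

For general $w$, unroll (5) and use $w_H=\mathbb B_Hw=0$ to get
$$\widehat Y_1(s_1)-Y_1^\pi(s_1)=\sum_{h=1}^{H-1}(\Phi_h^\pi)^\top(w_h-\mathbb B_hw).$$
Adding the identity $\phi_0^\top w_0-\widehat Y_1(s_1)=\phi_0^\top(w_0-\mathbb B_0w)$ proves the second claim. ∎

## B Proof of Theorem 5.1

Fix $\pi\in\Pi$. Expectations in this proof are under $\pi^{\rm b}$.

**Moments.** By Assumption 2.1, condition (3) and $p-1=p/q$,
$$\mathbb E[|\ell_h|^p\mid s_h]\le C^{p-1}\max_a\mathbb E[|X_h-c_h|^p\mid s_h,a]\le\alpha^p.$$
Also $|1-c_j|\le(1-m_j)+|m_j-c_j|\le D+\alpha$. Hence
$$\mathbb E[\|y_j\|^p\mid s_j]^{1/p}\le D+2\alpha+2D\sqrt d\le M.$$
Conditioning successively on the history through $s_j,s_{j-1},\dots,s_{h+1}$ gives
$$\mathbb E\big[\|\ell_{h+1}\cdots\ell_{j-1}y_j\|^p\,\big|\,s_{h+1}\big]\le(\alpha^{j-h-1}M)^p.\tag{6}$$
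Since $\|\bar w_j\|\le\sqrt2$, equations (4) and (6) imply
$$\|\mathbb B_hw\|\le\sqrt{2d}\,MS_\alpha\qquad\text{for all }w\in\mathcal W.\tag{7}$$

**Concentration.** Fix $h<j$ and condition on $\mathcal F_h=\sigma\{(s_h^\tau,a_h^\tau):\tau\le K\}$, which is trivial for $h=0$. Then $\Lambda_h$ is fixed, and the matrices $A_{h,j}^\tau$ are independent across $\tau$. Hölder's inequality and $\sum_\tau\|\phi_h^\tau\|^2_{\Lambda_h^{-1}}\le d$ give
$$\sum_\tau\|\phi_h^\tau\|_{\Lambda_h^{-1}}^p\le K^{1-p/2}d^{p/2}.$$
With (6) and $\frac1p-\frac12=\frac12-\frac1q$, this yields $\sum_\tau\mathbb E[\|A_{h,j}^\tau\|_F^p\mid\mathcal F_h]\le U_{h,j}^p$.

Let $\bar A_{h,j}=\sum_\tau\mathbb E[A_{h,j}^\tau\mid\mathcal F_h]$. By Lemma H.2 and a union bound, with probability at least $1-\delta$,
$$\|\widehat A_{h,j}-\bar A_{h,j}\|_F\le4U_{h,j}\zeta^{1/q}\qquad\text{for all }\pi\in\Pi\text{ and }h<j.$$
We work on this event. By (4) and the definition of $\mathbb B_h$, the identity $\sum_{j>h}\bar A_{h,j}\bar w_j=\Lambda_h^{-1/2}(\Lambda_h-I)\mathbb B_hw$ holds for every $w$. Therefore
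$$\Lambda_h^{1/2}(\widehat{\mathbb B}_hw-\mathbb B_hw)=\sum_{j>h}(\widehat A_{h,j}-\bar A_{h,j})\bar w_j-\Lambda_h^{-1/2}\mathbb B_hw .$$
Using (7), $\Lambda_h\succeq I$ and $\zeta\ge1$, we obtain for all $w\in\mathcal W$
$$\|\widehat{\mathbb B}_hw-\mathbb B_hw\|_{\Lambda_h}\le\sqrt{2d}\,MS_\alpha\big(4K^{\frac12-\frac1q}\zeta^{\frac1q}+1\big)\le\gamma.\tag{8}$$

**Pessimism.** Write $Z^\pi=1-Y_1^\pi(s_1)\ge e^{-|\beta|B}$. By (8) and Lemma 3.1, $w^\pi\in\mathcal W^\pi$. Hence $J(\pi)\le\mathrm{sign}(\beta)Z^\pi$ for every $\pi\in\Pi$.

Again by (8), every $w\in\mathcal W^\pi$ has $\|w_h-\mathbb B_hw\|_{\Lambda_h}\le2\gamma$. Lemma 3.1 and the Cauchy–Schwarz inequality then give
$$J(\pi)\ge\mathrm{sign}(\beta)Z^\pi-2\gamma\sum_h\|\Phi_h^\pi\|_{\Lambda_h^{-1}}.$$
Since $J(\widehat\pi)\ge J(\pi)$, we conclude that $\mathrm{sign}(\beta)(Z^\pi-Z^{\widehat\pi})\le2\gamma\sum_h\|\Phi_h^\pi\|_{\Lambda_h^{-1}}$. The logarithm is increasing and $e^{|\beta|B}$-Lipschitz on $[e^{-|\beta|B},1]$, so
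$$V^\pi-V^{\widehat\pi}\le\frac{2\gamma e^{|\beta|B}}{|\beta|}\sum_h\|\Phi_h^\pi\|_{\Lambda_h^{-1}}.$$
Substituting $\gamma$, $M$ and $D$ gives the theorem. ∎

## C Proof of Theorem 5.2

**Construction.** Let $\eta=\min\{1,\frac14\sqrt{C^{k-1}/(v^kK)}\}$, $N=100kK^2$ and $\mathcal A=\{\pm1\}$. The state space consists of disjoint layers:
$$\mathcal S_1=\{s_1\},\qquad\mathcal S_h=[N]\times\{\pm1\}\ \ (2\le h\le k),\qquad\mathcal S_{k+1}=\{\pm1\}.$$
All later layers are singletons.

An instance is indexed by a sign $z$ and maps $u_h:[N]\to\{\pm1\}$ for $2\le h\le k$. Define labels $x_h(i,\epsilon)=\epsilon u_h(i)$ for $2\le h\le k$, and $x_{k+1}(s)=s$. Each label has mean zero on its layer. Put
$$g_1(s_1,a)=\eta za,\qquad g_h(s,a)=\mathbf 1\{a=1\}\,x_h(s)\quad(2\le h\le k).$$
For $h\le k$, let $(\xi_h,s_{h+1})$ have density
$$1+g_h(s_h,a_h)\,\psi(\xi_h)\,x_{h+1}(s_{h+1})\tag{9}$$
with respect to $\nu\otimes\mathrm{Unif}(\mathcal S_{h+1})$. For $h>k$, draw $\xi_h\sim\nu$. The density (9) is nonnegative, and its marginals are $\nu$ and the uniform law for every state and action.

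Set $R_h=r_h+\xi_h$, where $r_h=\bar r\,\mathbf 1\{a=1\}$ for $2\le h\le k$, $r_{k+1}=\bar r\,\mathbf 1\{s=1\}$, and $r_h=0$ otherwise. Let $\phi\in\mathbb R^2$ be the one-hot encoding of the state at step $k+1$ and of the action at all other steps. Then $r_h$ is linear. So is $\mathbb P_h$, with both coordinates of $\mu_h$ equal to the uniform law.

The behavior policy takes action 1 with probability $1/C$ at steps $2,\dots,k$, and is uniform at the other steps. The class $\Pi$ consists of the two deterministic policies that always take action 1 after the first step. Assumptions 2.1 and 2.2 hold with $\kappa=1/C$.

**Values.** By (9), for $h\le k$,
$$\mathbb E[L_hf(s_{h+1})\mid s,a]=\frac1{|\mathcal S_{h+1}|}\sum_{s'}\big(1+t\,g_h(s,a)\,x_{h+1}(s')\big)f(s').\tag{10}$$
Since $t\le1$, this is a Markov kernel. It maps $x_{h+1}$ to $tg_h$.

Let $Q_h^*$ and $V_h^*$ be the optimal entropic value functions. By (10), $Q_h^*-r_h$ lies between the minimum and the maximum of $V^*_{h+1}$. Suppose that $2\le h\le k$ and that these extremes differ by at most $\bar r$, as they do for $h=k$. Then action 1 is optimal at every state of layer $h$, and the extremes of $V_h^*$ also differ by at most $\bar r$. By induction, $\Pi$ contains an optimal policy.

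Let $\vartheta=\tanh(\beta\bar r/2)$. Then $e^{\beta V^*_{k+1}(s)}$ is proportional to $1+\vartheta s$. Applying (10) $k$ times shows that $e^{\beta Q_1^*(s_1,a)}$ is proportional to $1+\vartheta\eta t^kza$.

The function $F(y)=\frac1\beta\log(1+\vartheta y)$ satisfies $F'\ge\Delta$ on $[-1,1]$. Let $\bar a$ be the mean first action of $\widehat\pi$. Whenever $z\bar a\le0$,
$$\mathrm{SubOpt}(\widehat\pi)\ge F(\eta t^k)-F(\eta t^kz\bar a)\ge\Delta\eta t^k.\tag{11}$$

**Information.** Draw all $u_h(i)$ independently and uniformly, and let $P_z$ be the resulting law of the dataset. Let $Q_0$ be its law when every $g_h$ is zero. Call it a *collision* if two trajectories visit the same index $i$ in the same layer.

On a dataset without collisions, the labels of the visited states in layers $2,\dots,k$ are independent uniform signs under the prior. Expand the product of the factors (9) along one trajectory and average over these signs. The label $x_h$ occurs only in factors $h-1$ and $h$. So the only surviving terms are the constant 1 and the product of all $k$ perturbations. Off the collision event, $dP_z/dQ_0$ therefore equals
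$$\prod_{\tau=1}^K(1+zf^\tau),\qquad f=\eta\,a_1\,s_{k+1}\,\mathbf 1\{a_2=\dots=a_k=1\}\prod_{h=1}^k\psi(\xi_h).$$
Since $|f|\le1$ and $\mathbb E_{Q_0}f=0$, this product defines a probability law $Q_z$ on all datasets. Under $Q_z$ the indices are independent and uniform, so
$$\mathrm{TV}(P_z,Q_z)\le Q_z(\text{collision})\le kK^2/N=0.01.$$
Moreover, $\mathbb E_{Q_0}f^2=\eta^2C^{1-k}v^k\le1/(16K)$. Hence $\chi^2(Q_z\|Q_0)\le e^{1/16}-1$, and $\mathrm{TV}(Q_z,Q_0)\le\frac12\sqrt{\chi^2}\le0.13$. It follows that $\mathrm{TV}(P_1,P_{-1})\le0.28$.

For uniform $z$, the event $z\bar a\le0$ thus has probability at least $0.36$. The same holds for some fixed $(z,u)$, and (11) completes the proof. ∎

## D Proof of Theorem 5.3

We first specialize Theorem 5.1 to a constant baseline, which requires no knowledge of $r$.

**Lemma D.1.** *Let $q\ge2$, $c\in[0,2]$ and $b\ge0$. Consider the instances in the definition of $\mathfrak R$ for which $\mathbb E[|L_h-c|^p\mid s,a]^{1/p}\le b$ for all $h,s,a$. On these, with probability at least $3/4$, Algorithm 1 achieves*
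$$\mathrm{SubOpt}(\widehat\pi)\lesssim H^2\sqrt{\log H}\,\max\{1,C^{1/q}b\}^H\,K^{-1/q}.$$

*Proof.* If $K<8\kappa^{-1}\log(8dH)$, the claim follows from $\mathrm{SubOpt}\le B$. Otherwise, take $c_h\equiv c$ and $\delta=1/8$. We have $X_h-c=m_h(L_h-c)-c(1-m_h)$ and $1-m_h\le|\beta|B/H$. So (3) holds with $\alpha=C^{1/q}(b+2|\beta|B/H)$, and
$$\max\{S_\alpha,\alpha S_\alpha\}\le H\,e^{2\sqrt C|\beta|B}\max\{1,C^{1/q}b\}^H .$$
By Lemma H.3, with probability at least $7/8$ we have $\Lambda_h\succeq\frac{\kappa K}2I$ for all $h\ge1$. Also $\|\phi_0\|_{\Lambda_0^{-1}}\le K^{-1/2}$. Hence $\sum_h\|\Phi_h^{\pi^*}\|_{\Lambda_h^{-1}}\lesssim H/\sqrt K$, and Theorem 5.1 gives the claim. ∎

**Upper Bound.** Since $p\le2$, Lemma D.1 applies with $c=1$ and $b=\rho$. Taking $q=2$ gives the second term of $\Psi$. If $\rho<1$, then $C^{1/q^*}\rho\le1$, and taking $q=q^*$ gives the first term. If $\rho\ge1$, the first term is 1, and $\mathrm{SubOpt}\le B$ suffices.

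**Lower Bound.** For $t\in(0,1)$ and $v\in(0,1]$, let $\psi$ equal 1 with probability $v/(1+v)$ and $-v$ otherwise. Put $L=1+t\psi/v>0$ and $\xi=\frac1\beta\log L$, so that $\psi$ is a function of $\xi$. Then
$$\mathbb E\psi=0,\quad\mathbb E\psi^2=v,\quad\mathbb EL=1,\quad\mathbb E[L\psi]=t,\quad\mathrm{Var}(L)=t^2/v .$$
We apply Theorem 5.2 with $t^2/v=\rho^2$. Concavity of $\tanh$ on $[0,\infty)$ gives $\Delta\gtrsim1/H$.

*Case 1: $C\rho^2\le1$.* Take $t=\rho$, $v=1$ and $k=1$. The bound is $\Delta\rho/(4\sqrt K)$.

*Case 2: $C^{-1/2}<\rho<1$.* Take $t=\rho$ and $v=1$. If $K\ge C^{H-2}$, the choice $k=H-1$ gives $\frac{\Delta}{4\rho C}(C\rho^2)^{H/2}K^{-1/2}$. Otherwise, $k=\lceil\log_CK\rceil+1\le H-1$ gives at least $\frac\Delta4\rho^k\ge\frac\Delta4\rho^2K^{-1/q^*}$.

*Case 3: $\rho\ge1$.* Take $t=1-1/H$, $v=t^2/\rho^2$ and $k=H-1$. Since $t^k\ge1/e$, the bound is at least $\Delta\min\{e^{-1},\frac1{4\rho C}(C\rho^2)^{H/2}K^{-1/2}\}$.

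In each case the bound is $\gtrsim\Psi/H$, and it holds with probability at least $1/3>1/4$. ∎

## E Proof of Theorem 5.4

Let $\psi$ be as in Theorem 5.2. Then $t<1$, because $1-t=\mathbb E[L(1-\psi)]$, $L>0$ and $\mathbb E\psi=0$.

Taking $k=1$, $H=2$ and $K\to\infty$ in Theorem 5.2 shows that $q_\nu\ge2$. Taking $H=k+1$ and $K=\lceil(C/v)^k\rceil$ gives $\mathfrak R_\nu(K,H)\gtrsim t^k/H$. Letting $k\to\infty$, we obtain
$$q_\nu\ge\max\Big\{2,\ \frac{\log(C/v)}{\log(1/t)}\Big\}.\tag{12}$$

**Threshold.** Let $\psi$ be a positive multiple of $\min\{L,j\}-\mathbb E\min\{L,j\}$, scaled to lie in $[-1,1]$. For large $j$ we have $t>0$, and $t^2/v\to\rho^2$ as $j\to\infty$. If $C\rho^2>1$, then $Ct^2/v>1$ for some $j$, and (12) gives $q_\nu>2$. If $C\rho^2\le1$, Theorem 5.3 and (12) give $q_\nu=2$.

**Two-Sided Bound.** Let $c$ be a median of $L$, so that $\rho_1=\mathbb E|L-c|>0$. Markov's inequality gives $c\in(0,2]$. Let $\psi=\mathrm{sign}(L-c)$ off the event $\{L=c\}$. Because $c$ is a median, we can give $\psi$ a value in $[-1,1]$ on that event so that $\mathbb E\psi=0$. Then $t=\mathbb E[(L-c)\psi]=\rho_1$ and $v\le1$. This proves $\rho_1<1$, and (12) gives the lower bound.

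For the upper bound, note that $\|L-c\|_2^2=\mathbb EL^2-2c+c^2\le1+\rho^2$. Hölder's inequality gives
$$\|L-c\|_p^q\le\|L-c\|_1^{q-2}\,\|L-c\|_2^2\le\rho_1^{q-2}(1+\rho^2).$$
When $q$ equals the claimed upper bound, the right side is $1/C$. Lemma D.1 then gives $q_\nu\le q$.

For symmetric noise $\pm\sigma$, we have $\rho_1=\rho=\tanh(|\beta|\sigma)$, so the lower bound matches the upper bound of Theorem 5.3. ∎

## F Proof of Corollary 5.5

(a) With $\bar r=1$, we have $X_h\in[e^{-|\beta|},1]$. Take $q=2$ and let $c_h$ be the midpoint of this interval. Then (3) holds with the stated $\alpha$. Also $\alpha\le\sqrt C\,D$ and $S_\alpha\le\min\{H,1/(1-\alpha)\}$. Theorem 5.1 gives the claim.

(b) Choose $\sigma<1/2$ such that $t=\tanh(|\beta|\sigma)$ satisfies $\sqrt C\,t>e^{|\beta|}$. Apply Theorem 5.2 with symmetric noise $\pm\sigma$, $\psi=\mathrm{sign}(L-1)$, $\bar r=1-2\sigma$, $k=H-1$ and $K=\lceil C^{H-2}\rceil$. After a constant shift, the rewards lie in $[0,1]$. The lower bound is $\frac\Delta{4tC}(\sqrt C\,t)^H/\sqrt K$, where $\Delta$ does not depend on $H$. Since $\log K=O(H)$, this exceeds any $\mathrm{poly}(H,\log K)\,e^{|\beta|H}/\sqrt K$ for large $H$. ∎

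## G Proof of Proposition 5.6

We modify the construction of Appendix C with $k=2$, making $\xi_1$ independent of $s_2$. As before, $u_2$ is drawn uniformly and $N=200K^2$.

(a) Let $\pi^{\rm b}$ be uniform, $r_2=0$ and $g_2(s,a)=a\,x_2(s)$. Let $\bar a(s)$ be the mean action of $\widehat\pi$ at $s\in\mathcal S_2$. By (10), $\mathrm{SubOpt}(\widehat\pi)=F(t)-F(ty)$, where
$$y=\frac1N\sum_{i=1}^Nu_2(i)\,\frac{\bar a(i,1)-\bar a(i,-1)}2 .$$
The visited indices contribute at most $K/N\le1/4$. Given the data and $\widehat\pi$, the remaining signs $u_2(i)$ are independent and uniform. Their contribution therefore has mean zero and variance at most $1/N$. By Chebyshev's inequality, $y\le1/2$ with probability at least $1-16/N$, and then $\mathrm{SubOpt}(\widehat\pi)\ge\Delta t/2$.

(b) Keep $r$ and $\Pi$ as in Appendix C, and let the second state also record the first action $a_1$. The transition remains linear, since $\phi(s_1,\cdot)$ encodes the action. Set
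$$g_2(s,a)=\mathbf 1\{a=1\}\Big(\frac{x_2(s)}2+\frac{za_1}4\Big),\qquad\pi_2^{\rm b}(1|s)=\frac12-\frac{za_1x_2(s)}4 .$$
Then $C=4$ and $\kappa=1/2$. Action 1 is still optimal at step 2, and $e^{\beta Q_1^*(s_1,a)}$ is proportional to $1+\vartheta tza/4$.

Averaged over a uniform label, $\pi_2^{\rm b}(1|s)$ equals $1/2$ and $\pi_2^{\rm b}(1|s)\,g_2(s,1)$ equals 0. So the laws $P_1$ and $P_{-1}$ of the dataset agree off the collision event, and $\mathrm{TV}(P_1,P_{-1})\le0.01$. As in (11), for uniform $z$ we have $\mathrm{SubOpt}(\widehat\pi)\ge\Delta t/4$ with probability at least $0.49$.

In both parts, some fixed instance attains at least the average failure probability. ∎

## H Additional Technical Lemmas

**Lemma H.1 (Bernstein's inequality in Hilbert space; see Pinelis, 1994).** *Let $W_1,\dots,W_K$ be independent centered random vectors in a Hilbert space, with $\|W_\tau\|\le a$ and $\sum_\tau\mathbb E\|W_\tau\|^2\le V$. For $\zeta>0$, with probability at least $1-2e^{-\zeta}$,*
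$$\Big\|\sum_\tau W_\tau\Big\|\le\sqrt{2V\zeta}+\tfrac23a\zeta .$$

**Lemma H.2.** *Let $p\in(1,2]$ have conjugate $q$, and let $A_1,\dots,A_K$ be independent random vectors in a Hilbert space with $\sum_\tau\mathbb E\|A_\tau\|^p\le U^p$. Put $b=U\zeta^{-1/p}$. With probability at least $1-2e^{-\zeta}$,*
$$\Big\|\sum_\tau A_\tau\mathbf 1\{\|A_\tau\|\le b\}-\sum_\tau\mathbb EA_\tau\Big\|\le4U\zeta^{1/q}.$$

*Proof.* The case $U=0$ is trivial. Otherwise, truncation changes the mean of the sum by at most $U^pb^{1-p}=U\zeta^{1/q}$. Lemma H.1 applies to the centered truncated vectors with $a=2b$ and $V=U^pb^{2-p}$. It bounds the norm of their sum by $(\sqrt2+\frac43)U\zeta^{1/q}$. Finally, $1+\sqrt2+\frac43<4$. ∎

**Lemma H.3 (Matrix Chernoff bound; Tropp, 2012).** *Let $\phi^1,\dots,\phi^K\in\mathbb R^d$ be i.i.d. with $\|\phi^\tau\|\le1$ and $\mathbb E[\phi^\tau(\phi^\tau)^\top]\succeq\kappa I$. Then $\sum_\tau\phi^\tau(\phi^\tau)^\top\succeq\frac{\kappa K}2I$ with probability at least $1-de^{-\kappa K/8}$.*
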